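# SHAPE VERSUS POINTWISE ACCURACY IN THE ESTIMATION OF UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bickel and Fan (1996) showed that, at a fixed point where a fixed unimodal density has nonzero slope, estimating the mode does not change the limit law of the maximum likelihood estimate (MLE). We determine how far this conclusion can be made uniform. Let $\rho$ be the local rate of the MLE with known mode. Consider all unimodal densities, and all points other than the mode at which the density is positive. The best uniform error bound in probability for a curve estimate with at most $M$ modes is asymptotically $\rho\,[2\max\{\log(n/M),\log\log n\}]^{1/2}$. Hence, in the worst case, requiring the estimate to have the correct shape increases its error by an unbounded factor. The automatic MLE of Bickel and Fan attains the order $\rho\sqrt{\log n}$, which is optimal among unimodal estimates, wherever this quantity does not exceed the density. For points around which the density is nearly linear and the relative error is small, we find a sharp signal threshold $\frac34\log n$. Above it, a plug-in MLE coincides with the known-mode MLE with probability tending to one. Below it, no unimodal estimate attains the same rate uniformly.

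*Key words and phrases:* Adaptation, exact constants, lower bounds, MLE, modes, plug-in methods, unimodal densities.

## 1. Introduction

Shape restrictions allow a density to be estimated without a bandwidth. If the density is unimodal with known mode $m$, the MLE $\hat f_n(\cdot;m)$ finds the right amount of smoothing at each point. Bickel and Fan (1996, Theorem 1) proved that, when $f'(x)\ne0$, any consistent estimate may replace $m$ without changing the limit law of $\hat f_n(x;m)$. They also proposed an automatic estimate $\hat f_{MLE}$, whose mode maximizes a leave-one-out likelihood.

Their theorem treats one density and one point at a time. The known-mode estimate has a stronger property: its error is $O_P(\rho)$ uniformly in $f$ and $x$, where $\rho$ is the standard error of the best local average. We ask how much of this guarantee survives when the mode is unknown.

The answer depends on the shape that the estimate is allowed to have. In the worst case, an unrestricted estimate loses the factor $\sqrt{2\log\log n}$, and a unimodal estimate loses $\sqrt{2\log n}$. The second lower bound covers the plug-in, pregrouped and linear spline MLEs, however their mode is chosen. Theorems 1 and 2 give the exact factor for every intermediate number of modes.

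We then show that $\hat f_{MLE}$ attains the order $\sqrt{\log n}$ at all points where $\rho\sqrt{\log n}\le f(x)$. No smoothness, boundedness or tail condition is needed. Finally, we return to points of nonzero slope, and find how long a nearly linear stretch must be for the plug-in theorem to hold uniformly.

The known-mode estimate goes back to Grenander (1956), and its limit law to Prakasa Rao (1969). Cator (2008, 2011) established its pointwise adaptivity and optimality. Our Proposition 1 is a uniform version of his results. For an unknown mode, the uniform bounds known to us concern global losses. Birgé (1997) showed that the mode costs little in $L_1$. Bellec (2018) and Chatterjee and Lafferty (2019) showed that unimodal least squares has risk bounds like those of isotonic least squares, although Baraud (2026) separates the two under heteroscedasticity. Shoung and Zhang (2001) studied the least squares estimate of the mode.

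Several of our tools have earlier sources. Logarithmic penalties for pointwise adaptation to smoothness were found by Lepski (1990) and Brown and Low (1996). In testing, an unknown scale costs $\log\log n$ (Spokoiny (1996)) and an unknown location costs $\log n$ (Dümbgen and Spokoiny (2001), Dümbgen and Walther (2008)). Our lower bound uses both mechanisms, and the restriction on the number of modes is what makes location matter at a fixed point. The estimate in Theorem 2 is related to the confidence envelopes of Hengartner and Stark (1995). The proof of Theorem 3 uses the link between the MLE and excess mass (Polonik (1998)), and a stationarity argument in the spirit of Samorodnitsky and Shen (2013).

## 2. Problems and Main Results

Let $\mathcal F_m$ be the class of densities that are nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$. We allow $f(m)=\infty$. Let $X_1<\dots<X_n$ be the ordered values of a random sample from $f$. For an interval $J$, let $N(J)$ be the number of observations in $J$, let $|J|$ be its length, and put $\mu(J)=n\int_Jf$.

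For $x>m$, the MLE is the left slope of the least concave majorant of the empirical distribution function on $[m,\infty)$. Equivalently,

$$\hat f_n(x;m)=\inf_{m\le u<x}\ \sup_{v\ge x}\frac{N(u,v]}{n(v-u)}.\tag{2.1}$$

The definition for $x<m$ is symmetric (see Robertson et al. (1988)).

Let $\mathcal T$ be the set of triples $(f,m,x)$ with $f\in\mathcal F_m$, $x\ne m$ and $f(x)>0$. For such a triple, let $h$ be the largest number in $(0,|x-m|]$ for which

$$|f(y)-f(x)|\le\{f(x)/(2nh)\}^{1/2}\quad\text{whenever }|y-x|<h,$$

and put

$$k=2nhf(x),\qquad \rho=\{f(x)/(2nh)\}^{1/2}=f(x)/\sqrt k.\tag{2.2}$$

Thus $k$ is the effective local sample size. For a fixed density, $\rho$ has order $n^{-1/3}$ where the slope is nonzero and order $n^{-1/2}$ inside a flat stretch.

**Proposition 1.** (a) *Uniformly over $\mathcal T$, $\hat f_n(x;m)-f(x)=O_P(\rho)$.*

(b) *If $k\le n/4$, there is a $g\in\mathcal F_m$ with $|g(x)-f(x)|\ge\rho/4$ and $\int(\sqrt g-\sqrt f)^2\le1/n$.*

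The two densities in (b) cannot be reliably distinguished. So $\rho$ is the natural benchmark when the mode is known.

An *estimate* is a real function $T_n(y)$, jointly measurable in $y$ and the sample. It need not integrate to one. A function is unimodal on an interval if its upper level sets there are intervals. An estimate *has at most $M$ modes* if, for every sample, the line can be divided into at most $M$ intervals on each of which it is unimodal. For integers $1\le M=M_n\le n$, put

$$b=\max\{\log(n/M),\ \log\log n\}.$$

**Theorem 1.** *Let $0<\varepsilon<1$. For every sequence of estimates with at most $M$ modes,*

$$\sup_{\mathcal T}P_f\left\{|T_n(x)-f(x)|>(1-\varepsilon)\rho\sqrt{2b}\right\}\longrightarrow1.$$

*With $b=\log\log n$, this holds for all estimates. For $M=1$, the supremum may be restricted to triples with $k\ge\log n$.*

The constant is exact. To attain it, let $\tau^2=2b+10\log b$ and define

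$$L(y)=\sup_{t>0}\frac{(K-\tau\sqrt K)_+}{2nt},\qquad K=K(y,t)=2\min\{N(y-t,y),\,N(y,y+t)\}.$$

Cut the line at order statistics into at most $M$ intervals, each containing at most $\lceil n/M\rceil$ observations. On each such interval $B$, take the least unimodal majorant of $L$:

$$\tilde f_n(x)=\min\Big\{\sup_{y\in B,\,y\le x}L(y),\ \sup_{y\in B,\,y\ge x}L(y)\Big\},\qquad x\in B.\tag{2.3}$$

**Theorem 2.** *The estimate $\tilde f_n$ has at most $M$ modes, and for every $\varepsilon>0$,*

$$\sup_{\mathcal T}P_f\left\{|\tilde f_n(x)-f(x)|>(1+\varepsilon)\rho\sqrt{2b}\right\}\longrightarrow0.$$

**Remark 1.** By Theorem 1, an estimate that attains the optimal order $\rho\sqrt{\log\log n}$ uniformly must be allowed at least $n/(\log n)^C$ modes, for some constant $C$. This is so although every density under consideration is unimodal.

We next consider the automatic procedure of Bickel and Fan. For each $j$, it fits the MLE with mode $X_j$ to the other $n-1$ observations. The index with the largest likelihood defines the mode $\hat m_{MLE}$ and the density $\hat f_{MLE}$.

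**Theorem 3.** *Uniformly over the triples in $\mathcal T$ with $k\ge\log n$,*

$$\hat f_{MLE}(x)-f(x)=O_P\big(\rho\sqrt{\log n}\big).$$

**Remark 2.** The condition $k\ge\log n$ is the same as $\rho\sqrt{\log n}\le f(x)$. By the last assertion of Theorem 1, no unimodal estimate has a smaller order on this set of triples.

We now turn to points where $\beta=|f'(x)|>0$. Given $\kappa>0$, define $\sigma$ and $H$ by

$$\sigma=\{\beta f(x)/n\}^{1/3},\qquad n\beta^2H^3/f(x)=\kappa\log n.\tag{2.4}$$

Let $\mathcal R_n(\kappa)$ consist of the triples for which $\sigma\le f(x)/\log n$ and $f$ is differentiable on $(x-H,x+H)$, with

$$|f'(y)/f'(x)-1|\le1/\log n\quad\text{for }|y-x|<H.$$

A fixed triple belongs to $\mathcal R_n(\kappa)$ for all large $n$ if $f'$ is nonzero and Hölder continuous near $x$. On $\mathcal R_n(\kappa)$ we have $\rho\asymp\sigma$. Hence, for every $\kappa>0$, the known-mode MLE has error $O_P(\sigma)$ uniformly over this class.

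**Theorem 4.** (a) *If $\kappa<3/4$, every sequence of unimodal estimates satisfies*

$$\sup_{\mathcal R_n(\kappa)}P_f\left\{|T_n(x)-f(x)|>\tfrac12\sigma(\log n)^{1/3}\right\}\longrightarrow1.$$

(b) *If $\kappa>3/4$, there is a mode estimate $\hat m$, depending only on the sample and on $\kappa$, such that*

$$\inf_{\mathcal R_n(\kappa)}P_f\left\{\hat f_n(x;\hat m)=\hat f_n(x;m)\right\}\longrightarrow1.$$

(c) *If $\kappa$ exceeds a certain absolute constant, one may take $\hat m=\hat m_{MLE}$ in* (b).

## 3. Discussion

**The Cost of Shape.** Suppose that a nearly uniform density has one small bump. An unrestricted estimate can follow every suspicious cluster of observations, since a given point is unlikely to lie under a false one. A unimodal estimate must select one cluster, and the true bump then competes with the largest chance cluster in the sample. With $M$ modes, it competes only with chance clusters among about $n/M$ observations.

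**Fixed Densities.** The least favorable densities change with $n$, so there is no conflict with the theorem of Bickel and Fan. Those used in Theorem 4(a) are bounded, have a unique mode, and are exactly linear near $x$.

**Limitations.** We have not found the best constants for the MLE in Theorems 3 and 4(c). For the pregrouped and linear spline MLEs we prove only the lower bounds. The estimate (2.3) is not normalized. Both it and the mode estimate in Theorem 4(b) are designed to establish asymptotic constants, and we make no claim about their performance in moderate samples.

## 4. Proofs

All limits and $O_P$ statements are uniform over the triples under consideration, and $n$ is taken large. The letter $C$ denotes absolute constants. By reflection, we assume $m<x$.

**Lemma 1.** (a) *For each fixed interval $J_0$, $E\sup_{J\subset J_0}|N(J)-\mu(J)|^2\le C\mu(J_0)$.*

(b) *Fix a point $u$ and $\alpha>0$. Over the intervals $J$ with $\mu(J)\ge\alpha$ whose closure contains $u$, we have $\sup|N(J)/\mu(J)-1|=O_P(\alpha^{-1/2})$.*

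(c) *With probability tending to one, $|\sqrt{N(J)}-\sqrt{\mu(J)}|\le C\sqrt{\log n}$ for all intervals $J$.*

**Proof.** For (a), condition on $N(J_0)$, apply the Dvoretzky–Kiefer–Wolfowitz inequality, and use $\operatorname{Var}N(J_0)\le\mu(J_0)$. For (b), apply (a) to the ranges $2^i\alpha\le\mu(J)<2^{i+1}\alpha$ and sum over $i\ge0$. For (c), transform the sample to a uniform one on $[0,n]$. Apply Bernstein's inequality to the intervals with integer endpoints, and extend to the others by monotonicity. ∎

**Proof of Proposition 1.** (a) If $k>4$, take first $u=x-h$ and then $v=x+h$ in (2.1). Lemma 1(b) gives

$$(f(x)-\rho)\{1-O_P(k^{-1/2})\}\le\hat f_n(x;m)\le(f(x)+\rho)\{1+O_P(k^{-1/2})\},$$

which suffices. If $k\le4$, then $f(x)\le2\rho$ and

$$0\le\hat f_n(x;m)\le3\rho\sup_v\frac{N(x-h,v]}{\mu(x-h,v]}.$$

By Daniels' inequality (see Shorack and Wellner (1986)), the supremum exceeds $t$ with probability at most $1/t$.

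(b) By the maximality of $h$, either $x-m\le2h$, or $|f(y)-f(x)|>\rho/2$ for some $y$ with $|y-x|<2h$. In the first case, or if $y<x$, replace $f$ by $\max\{f,f(x)+\rho/2\}$ on $[m,x]$. Otherwise replace it by $\min\{f,f(x)-\rho/2\}$ on $[x,\infty)$.

The new function $g_0$ differs from $f$ on a set of length at most $2h$. Thus $\int(\sqrt{g_0}-\sqrt f)^2\le2h(\rho/2)^2/f(x)=1/(4n)$. Its integral differs from one by at most $h\rho\le1/4$, and $h\rho f(x)\le\rho/8$. Normalizing $g_0$ therefore leaves a difference of at least $\rho/4$ at $x$, and at most doubles the Hellinger distance. ∎

The next lemma yields both lower bounds. Let $\phi(u)$ be either $1$ or $1-u$ on $[-1,1)$, and zero elsewhere. Fix $0<\theta<1$. For a height $a>0$, define a half-width $w$ by

$$na^2w\int\phi^2=2\theta b.\tag{4.1}$$

For $w\le x\le1-w$, let $f_{a,x}$ be the density on $[0,1]$ proportional to $1+a\phi((\cdot-x)/w)$. It has mode $m=x-w$. If $a,w\to0$, then $f_{a,x}(x)=1+a+o(a)$.

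**Lemma 2.** *Fix $0<c<1$. Let $T_n$ have at most $M$ modes, or be arbitrary if $b=\log\log n$. There are $a=a_n\le b^{-2}$ and $x=x_n$, with $w\to0$, such that under $f_{a,x}$,*

$$P\{ca\le T_n(x)-1\le2a\}\longrightarrow0.$$

**Proof.** Let $P_{a,x}$ be the law of a Poisson process on $[0,1]$ with intensity $(n+n^{2/3})\{1+a\phi((\cdot-x)/w)\}$, and let $P_0$ be the law without the bump. With probability tending to one there are at least $n$ points. Apply $T_n$ to $n$ of them chosen at random, and put $T_n=0$ if there are too few. It suffices to prove the lemma in this model.

Let $\Lambda_{a,x}=dP_{a,x}/dP_0$. Under $P_{a,x}$ with $a\le b^{-2}$, the variable $\log\Lambda_{a,x}$ has mean $(\theta+o(1))b$ and variance $O(b)$. Fix $\theta<\theta_1<\theta_2<1$. By Chebyshev's inequality,

$$P_{a,x}\{\Lambda_{a,x}>e^{\theta_1b}\}\longrightarrow0.\tag{4.2}$$

We shall use heights $a_1,\dots,a_R$ whose successive ratios tend to zero. The random sets

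$$S_r=\{y\in[0,1]:ca_r\le T_n(y)-1\le2a_r\}$$

are then disjoint. By passing to subsequences, we may treat the two values of $b$ separately.

Suppose $b=\log\log n$. Take $x=1/2$, $a_r=(\log n)^{-2r}$ and $R=\lfloor\log n/(8\log\log n)\rfloor$. All the half-widths tend to zero. For some $r$ we have $P_0\{x\in S_r\}\le1/R$. By (4.2),

$$P_{a_r,x}\{x\in S_r\}\le o(1)+e^{\theta_1b}/R\longrightarrow0.$$

Suppose $b=\log(n/M)$. Fix $R$ and take $a_r=b^{-2r}$. Choose $r$ such that $E_0|S_r|\le1/R$, where $|S_r|$ is Lebesgue measure. The corresponding half-width is $w=O(b^{4R+1}/n)$.

Put $Q=\lceil e^{\theta_2b}\rceil$. Place $G=\lfloor1/(2wQ)\rfloor$ consecutive groups in $[0,1]$, each consisting of $Q$ cells of length $2w$. Then

$$M/G=O\big(b^{4R+1}e^{-(1-\theta_2)b}\big)\longrightarrow0.$$

Under $P_0$, the ratios $\Lambda_{a_r,x}$ at the cell centers are i.i.d. with mean one. Let $\bar\Lambda$ be their average over one group. Truncating at $e^{\theta_1b}$ and using (4.2), we get

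$$E_0|\bar\Lambda-1|\le o(1)+(e^{\theta_1b}/Q)^{1/2}\longrightarrow0.$$

The set $S_r$ is a union of at most $2M$ intervals. Hence at most $4M$ groups meet it without being contained in it, while at most $2G|S_r|$ groups are contained in it. Averaging over all cell centers $x$ gives

$$\frac1{GQ}\sum_xP_{a_r,x}\{x\in S_r\}\le\frac{E_0\#\{\text{groups meeting }S_r\}}G+E_0|\bar\Lambda-1|\le\frac2R+o(1).$$

Letting $R$ increase sufficiently slowly completes the proof. ∎

**Proof of Theorem 1.** Take $\phi=1$ on $[-1,1)$, and choose $\theta$ with $\sqrt\theta>1-\varepsilon$. For the triple $(f_{a,x},x-w,x)$ we have $h=w$, and (4.1) gives $a\sim\rho\sqrt{2\theta b}$. An error of at most $(1-\varepsilon)\rho\sqrt{2b}$ therefore implies $ca\le T_n(x)-1\le2a$, for a small fixed $c>0$. Apply Lemma 2. The last assertion follows from $k\sim2\theta b/a^2\ge2\theta b^5$. ∎

For Theorem 2 we need a scan bound that has the exact exponent even for small counts.

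**Lemma 3.** *Let $A$ be a fixed interval with $\mu(A)\le\alpha$, and let $9\le\tau^2\le n$. The probability that some interval $J$ meeting $A$ satisfies $N(J)-\tau\sqrt{N(J)}>\mu(J)$ is at most $C\tau^6(\alpha+\log n)e^{-\tau^2/2}$.*

**Proof.** Transform the sample to a uniform one on $[0,n]$. The event is preserved when points are added, so its probability is at most twice that for a unit-rate Poisson process on $[0,n]$.

Let $\nu(J)\in[\tau^2,4n]$ solve $\nu-\tau\sqrt\nu=\mu(J)$. The event for $J$ is $N(J)>\nu(J)$. Put $\delta=\tau^{-2}$, and classify intervals by $z\le\nu(J)<(1+\delta)z$, where $z=\tau^2(1+\delta)^i$ and $i\ge0$. With $t=\tau\sqrt z$, an offending interval has

$$N(J)>z,\qquad N(J)-\mu(J)>t,\qquad\mu(J)\le(1+\delta)z-t.$$

Divide $[0,n]$ into cells of length $\delta z$. The endpoints of $J$ lie in one of at most $C\delta^{-2}(\alpha/z+1)$ pairs of cells. Summing over $z$ gives at most $C\tau^6(\alpha+\log n)$ pairs.

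If the two cells coincide, that cell contains more than $z$ points. This has probability at most $(e\delta)^z\le e^{-\tau^2}$.

Otherwise $N(J)-\mu(J)$ is a sum of three independent terms: the contribution between the cells, and two martingales started at their inner endpoints. The cells span a length $\mu_1\le(1+3\delta)z-t$. By Doob's $L_2$ inequality, for $s>0$,

$$E\sup_Je^{s\{N(J)-\mu(J)\}}\le16\exp\{\mu_1(e^s-1-s)\}.$$

Optimizing over $s$ bounds the probability for this pair by $16\exp\{-t^2/(2\mu_1+2t)\}\le Ce^{-\tau^2/2}$. ∎

**Proof of Theorem 2.** On each $B$, the estimate is the minimum of a nondecreasing and a nonincreasing function, so it is unimodal there. Since $\tau\sim\sqrt{2b}\to\infty$, it suffices to prove

$$-\{\tau+O_P(1)\}\rho\le\tilde f_n(x)-f(x)\le O_P(\rho).\tag{4.3}$$

If $k\le\tau^2$, the lower bound follows from $\tilde f_n\ge0$. Otherwise $K(x,h)=k+O_P(\sqrt k)$, and

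$$\tilde f_n(x)\ge L(x)\ge\frac{f(x)}k\{k-\tau\sqrt k-O_P(\sqrt k)\},$$

as required.

For the upper bound, let $A$ be an interval with left endpoint $x$ and $\mu(A)=bn/M$. If there is none, let $A=[x,\infty)$. By Chebyshev's inequality, with probability tending to one, $A$ contains the part of $B$ to the right of $x$. In that case $\tilde f_n(x)\le\sup_{y\in A}L(y)$. The exceptional probability in Lemma 3 is $O(1/b)$, so we may also exclude that event.

Consider a window $J=(y-t,y+t)$ with $y\in A$. If $y-t\ge x-h$, then $K\le N(J)$ gives

$$(K-\tau\sqrt K)_+\le\mu(J)\le2nt\{f(x)+\rho\}.$$

If $y-t<x-h$, then $t>h$ and $(y,y+t)\subset(x,x+2t)$. Moreover,

$$\frac K{2nt}\le f(x)+\frac{|N(y,y+t)-\mu(y,y+t)|}{nt}.$$

By Lemma 1(a), the supremum of the last term over such windows with $2^ih<t\le2^{i+1}h$ has expectation at most $C2^{-i/2}\rho$. Summing over $i\ge0$ proves (4.3). ∎

To study the MLE, put $D_i=X_{i+1}-X_i$ and, for positive sequences $g$,

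$$\ell(g)=\sum_{i=1}^{n-1}(\log g_i-g_iD_i).$$

Let $g^{(j)}$ maximize $\ell$ subject to $g_1\le\dots\le g_{j-1}$ and $g_j\ge\dots\ge g_{n-1}$. Scaling shows that $\sum_i g_i^{(j)}D_i=n-1$. The leave-one-out fit with mode $X_j$ thus equals $g_i^{(j)}/(n-1)$ on $(X_i,X_{i+1})$, and its log likelihood is $\ell(g^{(j)})$ plus a constant. Consequently $\hat g=(n-1)\hat f_{MLE}$ maximizes $\ell$ over all unimodal sequences. We regard $\hat g$ both as a sequence and as a step function.

**Lemma 4.** *With probability tending to one, all intervals $J$ satisfy*

$$\Big|\Big(\int_J\hat g\Big)^{1/2}-\mu(J)^{1/2}\Big|\le C\sqrt{\log n}.\tag{4.4}$$

**Proof.** Let $\Gamma$ be an independent gamma variable with shape $n+1$. Then $\xi_i=\Gamma\int_{X_i}^{X_{i+1}}f$ are i.i.d. standard exponential variables. The sequence $\lambda_i=\xi_i/D_i$ is unimodal, because it is proportional to the averages of $f$ over consecutive intervals. Define

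$$\Xi=\max_I\ \sup_r\sum_{i\in I}\{\log r_i-(r_i-1)\xi_i\},$$

where $I$ ranges over intervals of indices and $r$ over positive monotone sequences.

We first bound $\Xi$. Fix $I$, of size $p$, and a direction of monotonicity. The supremum is a sum over the faces of the concave majorant or convex minorant of the partial sums of the $\xi_i$. A face of length $l$ and increment $S$ contributes $S-l-l\log(S/l)$.

For continuous i.i.d. increments, the unordered pairs $(l,S)$ have the same joint law as the lengths and sums over the cycles of an independent uniform permutation. See Spitzer (1956) and Abramson and Pitman (2011), and Groeneboom and Pyke (1983) for an application to the Grenander estimate. By Chernoff's bound, a cycle's contribution exceeds $t$ with probability at most $2e^{-t}$. Its exponential moment at $1/2$ is therefore at most 3. The corresponding moment of the sum is at most

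$$E\,3^{\#\text{cycles}}=(p+1)(p+2)/2\le n^2.$$

There are at most $n^2$ choices of interval and direction, so $P\{\Xi>10\log n\}\le1/n$.

We next show that every concatenation $g$ of two unimodal sequences satisfies

$$\ell(g)\le\ell(\hat g)+4\Xi.\tag{4.5}$$

Let $p<q$ be the positions of the two peaks, and put

$$c=\min\Big\{g_p,\ g_q,\ \min_{p\le i\le q}\max(g_i,\lambda_i)\Big\}.$$

Raise to $c$ all entries between the peaks that are below $c$. At each of them $\lambda_i\ge c$. If $c=\min(g_p,g_q)$, the result is unimodal. Otherwise some $i$ between the peaks has $g_i\le c$ and $\lambda_i\le c$. Then $\lambda\le c$ on one whole side of $i$. On that side, lower to $c$ all entries above $c$.

In either case we obtain a unimodal sequence $g'$. The changed entries form at most four runs on which $r_i=g_i/c$ is monotone. At each changed entry $(r_i-1)(c-\lambda_i)\ge0$. Summing over these entries,

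$$\ell(g)-\ell(g')=\sum\{\log r_i-(r_i-1)cD_i\}\le\sum\{\log r_i-(r_i-1)\xi_i\}\le4\Xi.$$

This proves (4.5).

Finally, take $l$ consecutive spacings on one side of $\hat m_{MLE}$, and let $V$ be the integral of $\hat g$ over them. Multiplying $\hat g$ by $l/V$ on these spacings gives a sequence to which (4.5) applies. Hence

$$(\sqrt l-\sqrt V)^2\le l\log(l/V)-l+V\le4\Xi.$$

An arbitrary union of consecutive spacings splits into two such parts. Within the range of the data, any interval $J$ lies between two such unions whose numbers of spacings differ from $N(J)$ by at most one. Now apply Lemma 1(c). ∎

**Proof of Theorem 3.** Take any sequence of triples with $k\ge\log n$, and any $C_n\to\infty$. We show that the error is at most $C_n\rho\sqrt{\log n}$ with probability tending to one. Write $\hat m=\hat m_{MLE}$, $W=(x-h,x+h)$, $h_1=h/\log n$ and $\epsilon=1/C_n$. Since $k\le2n$, we may replace $\hat f_{MLE}$ by $\hat g/n$.

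We work on the event (4.4). It gives an absolute constant $A$ such that

$$\Big|\frac1{n|J|}\int_J\hat g-f(x)\Big|<A\rho\sqrt{\log n}\qquad\text{for }J\subset W,\ |J|\ge h/4.\tag{4.6}$$

By unimodality, $\hat g(x)$ is at least the average of $\hat g$ over one of the halves of $W$. This proves the required lower bound on $\hat g(x)$. For the upper bound we must show that the spike of the MLE is unlikely to fall near $x$:

$$P\{|\hat m-x|\le\epsilon h_1\}\longrightarrow0.\tag{4.7}$$

If $k/\log n$ is bounded, then with probability tending to one no observation lies this close to $x$. By passing to subsequences, we may assume $k/\log n\to\infty$. We prove (4.7) in three steps.

*Step 1: the profile likelihood.* Almost surely $\hat g$ is unique. Indeed, on each maximal run of constancy, its value is the number of spacings divided by their total length. Equality of the likelihoods of two different partitions into runs is then a nontrivial polynomial equation in the $D_i$. The highest run is almost surely a single spacing, since otherwise one could raise the value on its shortest spacing. Hence only the two endpoints of this spacing maximize the profile likelihood $\ell(g^{(j)})$.

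For an observation $t$ and $\lambda>0$, define the excess mass

$$\mathcal E_t(\lambda)=\max\{N(J)-1-\lambda|J|:\ J\text{ a closed interval containing }t\}.$$

By the majorant and minorant characterization, the maximum for $t=X_j$ is attained by the closure of $\{g^{(j)}>\lambda\}\cup\{X_j\}$. Since $\log g-(g-1)D=\int_1^g(1-\lambda D)\,d\lambda/\lambda$, we obtain

$$\ell(g^{(i)})-\ell(g^{(j)})=\int_0^\infty\{\mathcal E_{X_i}(\lambda)-\mathcal E_{X_j}(\lambda)\}\frac{d\lambda}\lambda.\tag{4.8}$$

Denote these maximizing intervals for $t=\hat m$ by $I_\lambda$. They decrease as $\lambda$ increases. Put $\lambda_0=n\{f(x)+A\rho\sqrt{\log n}\}$, and suppose that $|\hat m-x|\le\epsilon h_1$. By (4.6), $|I_\lambda|\le h/2$ for all $\lambda\ge\lambda_0$.

Define $\mathcal E^\circ_t$ like $\mathcal E_t$, with the further restriction $|J|\le h/2$, and let

$$U(t)=\int_{\lambda_0}^\infty\mathcal E^\circ_t(\lambda)\,\frac{d\lambda}\lambda.$$

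Let $t\in I_{\lambda_0}$ be an observation. For $\lambda\le\lambda_0$ we have $t\in I_\lambda$, so $\mathcal E_t(\lambda)\ge\mathcal E_{\hat m}(\lambda)$. By (4.8), the profile likelihood at $t$ minus that at $\hat m$ is at least $U(t)-U(\hat m)$. Therefore $U(t)<U(\hat m)$ whenever another observation lies between $t$ and $\hat m$.

*Step 2: the length of $I_{\lambda_0}$.* Fix $0<\delta<1/4$. Using signed counts for $u<0$, put

$$Y(u)=\frac{N(x,x+uh_1]-\lambda_0uh_1}{\{nf(x)h_1\}^{1/2}}.$$

Since $nf(x)h_1\to\infty$ and $f(x)h_1\to0$, the process $Y$ converges weakly on $[-1,1]$ to two-sided Brownian motion with drift $-A/\sqrt2$. Brownian motion takes both signs immediately on each side of zero. Hence

$$\sup_{[0,1]}Y>\sup_{[-2\delta,2\delta]}Y\quad\text{and}\quad\inf_{[-1,0]}Y<\inf_{[-2\delta,2\delta]}Y$$

with probability at least $1-\pi(\delta)-o(1)$, where $\pi(\delta)\to0$ as $\delta\to0$.

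In the rescaled coordinate, the right endpoint of $I_{\lambda_0}$ maximizes $Y$ to the right of $\hat m$, and the left endpoint minimizes $Y(\cdot-)$ to its left. On the displayed event, $|\hat m-x|\le\epsilon h_1$ thus implies $I_{\lambda_0}\supset[x-2\delta h_1,x+2\delta h_1]$.

*Step 3: rotation invariance.* Join the ends of $W$ to form a circle, and define $U$ by means of arcs and the observations in $W$. This does not change $U$ within $h/4$ of $x$. Call an observation $t$ a *leader* if $U(t)>U(t')$ for every observation $t'$ within distance $\delta h_1$ that is separated from $t$ by another observation along the shorter arc. By Steps 1 and 2, outside an event of probability $\pi(\delta)+o(1)$, the inequality $|\hat m-x|\le\epsilon h_1$ implies that $\hat m$ is a leader.

An arc of length $\delta h_1$ contains at most two leaders. Condition on $N(W)$, which is at most $2k$ with probability tending to one. If the observations in $W$ were uniform, rotation invariance would bound the expected number of leaders within $\epsilon h_1$ of $x$ by $4\epsilon/\delta$. Their actual density relative to the uniform law differs from one by at most $Ck^{-1/2}$. The joint likelihood ratio thus has second moment at most $(1+C/k)^{2k}$, which is bounded. By the Cauchy–Schwarz inequality,

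$$P\{|\hat m-x|\le\epsilon h_1\}\le\pi(\delta)+C\sqrt{\epsilon/\delta}+o(1).$$

Letting $n\to\infty$ and then $\delta\to0$ proves (4.7).

To finish, suppose that $\hat m>v=x+\epsilon h_1$. The case $\hat m<x-\epsilon h_1$ is symmetric. Let $u$ be the left endpoint of the interval of constancy of $\hat g$ containing $x$. If $u\le x-h$, then (4.6) bounds $\hat g(x)$. Otherwise the minorant characterization gives $\hat g(x)(v-u)\le\int_u^v\hat g\le N[u,v]$. Since $v$ is nonrandom, Lemma 1(b) yields

$$\hat g(x)/n\le\{f(x)+\rho\}\Big\{1+O_P\Big(\sqrt{\tfrac{\log n}{\epsilon k}}\Big)\Big\}=f(x)+O_P\big(\rho\sqrt{C_n\log n}\big).$$

As $\sqrt{C_n}=o(C_n)$, the theorem follows. ∎

One more scan bound is needed for Theorem 4.

**Lemma 5.** *Fix a unit vector $\psi\in\mathbb R^Q$, a number $\gamma>0$, and nonrandom sets $\mathcal A_n$ of $O(\log n)$ points. With probability tending to one, every row of adjacent intervals $B_1,\dots,B_Q$ with $\bar\mu=\max_i\mu(B_i)\ge\frac12\log^2n$ satisfies*

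$$\Big|\sum_i\psi_i\{N(B_i)-\mu(B_i)\}\Big|\le(\sqrt2+\gamma)\sqrt{\bar\mu\log n},\tag{4.9}$$

*and every such row whose closure meets $\mathcal A_n$ satisfies*

$$\max_i|N(B_i)-\mu(B_i)|\le\gamma\sqrt{\bar\mu\log n}.\tag{4.10}$$

**Proof.** When $2^r\le\bar\mu<2^{r+1}$, round the endpoints to a grid of $\mu$-mesh $\delta2^r$, where $\delta>0$ is fixed. This changes $\bar\mu$ by at most $2\delta\bar\mu$. By Lemma 1(c), it changes each centered count by at most $C\sqrt{\delta\bar\mu\log n}$.

Over all $r$ there are $O(n)$ rounded rows. Only $O(\log^2n)$ of them come from rows meeting $\mathcal A_n$. For one rounded row and fixed $t>0$, Bernstein's inequality bounds the probability that a given unit linear combination of the centered counts exceeds $t\sqrt{\bar\mu\log n}$ by $n^{-t^2/2+o(1)}$. Take $t=\sqrt2+\gamma/2$ for (4.9) and $t=\gamma/2$ for (4.10), and choose $\delta$ small. ∎

**Proof of Theorem 4.** (a) Take $M=1$ and $\phi(u)=1-u$, so that $\int\phi^2=8/3$. Choose $\max(4\kappa/3,2/3)<\theta<1$. For the densities of Lemma 2, $\beta\sim a/w$ and $na^2w=\frac34\theta\log n$. Hence $H<w$ and

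$$a\sim\sigma\big(\tfrac34\theta\log n\big)^{1/3}.$$

Since $a\le(\log n)^{-2}$, these triples belong to $\mathcal R_n(\kappa)$. An error of at most $\frac12\sigma(\log n)^{1/3}$ implies $a/4\le T_n(x)-1\le2a$. By Lemma 2, this has probability tending to zero.

(b) On $\mathcal R_n(\kappa)$, (2.4) gives

$$\beta H=o(f(x)),\qquad \frac{nHf(x)}{\log^2n}\to\infty,\qquad \frac{\beta H}{f(x)}=\Big\{\frac{\kappa\log n}{nHf(x)}\Big\}^{1/2}.\tag{4.11}$$

*Construction of $\hat m$.* For an integer $q$, put $Q=q^2$, $\eta=1/q$ and $r_i=(q+\frac12-i)_+$ for $1\le i\le Q$. Let $r^\circ$ be this vector with its mean subtracted, and let $\psi=r^\circ/\|r^\circ\|$. Since $\|r^\circ\|^2\sim q^3/3$ and $8\kappa/3>2$, we can fix $q\ge100$ such that

$$\|r^\circ\|\sqrt{8\kappa/q^3}>\sqrt2+3\eta.\tag{4.12}$$

Consider all rows $B_1,\dots,B_Q$ of adjacent intervals of a common length $d$, running in either direction. Put $N_i=N(B_i)$, $\mu_i=\mu(B_i)$, $K=\min(N_1,N_2)$ and $s=\sqrt{K\log n}$. *Accept* the row if

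$$K\ge\log^2n,\qquad\max_iN_i\le(1+\eta)K,\qquad\sum_i\psi_iN_i\ge(\sqrt2+3\eta)s.$$

Its *score* is $(K-\eta s)/(nd)$, and its *marker* is the common endpoint of $B_1$ and $B_2$. Let $\hat m$ be the marker of an accepted row whose score is at least $1-1/n$ times the supremum of the accepted scores. If no row is accepted, let $\hat m=X_1$. Writing $y_0=f(x)+\beta H/2$, we show that

$$P\{f(\hat m)\ge y_0\}\longrightarrow1.\tag{4.13}$$

*A good row is accepted.* Take the row that runs to the right from $x-H$, with $d=2H/q$. By (4.11), $K/\{ndf(x)\}\to1$ in probability, and the first two acceptance conditions hold with probability tending to one.

Subtract $nd\,f((x+H)-)$ from each $\mu_i$. The difference is $(1+o(1))n\beta d^2r_i$ for $i\le q$. It is nonpositive for $i>q$, where $\psi_i<0$. As $\sum\psi_i=0$, it follows that

$$\sum_i\psi_i\mu_i\ge(1+o(1))n\beta d^2\|r^\circ\|=(1+o(1))\|r^\circ\|\sqrt{8\kappa/q^3}\,\sqrt{ndf(x)\log n}.$$

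The variance of $\sum\psi_iN_i$ is $O(ndf(x))$. By (4.12), the row is accepted with probability tending to one. Its score is at least $f(x)+\beta H\{1-3/q-q^{-1/2}-o_P(1)\}$. Since $f(x)/n=o(\beta H)$, the selected row has score at least $y_0$ with probability tending to one.

*No misleading row is accepted.* Work on the events of Lemma 1(c) and Lemma 5, with $\gamma=\eta/2$ and a set $\mathcal A_n$ specified below. Suppose that an accepted row has score at least $y_0$, and that $f<y_0$ at its marker.

Lemma 1(c) gives $|N_i-\mu_i|\le Cs=o(K)$ for all $i$. Hence $1-o(1)\le\bar\mu/K\le1+\eta+o(1)$. By (4.9), $\sum\psi_i\mu_i\ge\eta s$. Since $\sum\psi_i=0$ and $\sum|\psi_i|\le q$,

$$\max_i\mu_i-\min_i\mu_i\ge\eta^2s.\tag{4.14}$$

By unimodality, $f<y_0$ on one whole side of the marker. For some $i\in\{1,2\}$ we thus have $\mu_i\le ndy_0\le K-\eta s$. Consequently

$$N_i-\mu_i\ge\eta s,\qquad0\le ndy_0-\mu_i\le Cs.\tag{4.15}$$

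Put $\zeta=s/(ndy_0)$. Then $\zeta\sim\sqrt{\log n/K}$, so $n^{-1/2}\le\zeta\le1$. By (4.14) and (4.15), the averages of $f$ over the intervals of the row span a range of length at least $\eta^2\zeta y_0$. This range contains a point within $C\zeta y_0$ of $y_0$. Choosing $l$ with $\eta^2\zeta/8<2^{-l}\le\eta^2\zeta/4$, we see that its interior contains one of the levels

$$y_0(1+j2^{-l}),\qquad |j|\le C_q,\quad0\le l\le\log_2n,$$

where $j$ and $l$ are integers and $C_q$ depends only on $q$.

Let $\mathcal A_n$ consist of the endpoints of the upper level sets of $f$ at all these levels. It is nonrandom and has $O(\log n)$ points. Since $f$ crosses one of the levels within the row, the closure of the row meets $\mathcal A_n$. Now (4.10) contradicts the first inequality in (4.15). This proves (4.13).

*The two estimates coincide.* Let $[p_0,p_1]$ be the closure of $\{f\ge y_0\}$. It contains $m$, and $p_1=x-H/2+o(H)$. Put $y_1=f(x)+\beta H/4$, and let $p_2\in(p_1,x)$ satisfy $f(p_2)=y_1$.

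For $u\in[p_0,p_1]$, the average of $f$ over $(u,p_2]$ is at least $y_1+\beta H/10$. For $v\ge x$, its average over $(p_2,v]$ is at most $y_1-\beta H/10$. By Lemma 1(b) and (4.11), the counts in all these intervals have relative errors $o_P(\beta H/f(x))$.

With probability tending to one, therefore, $N(-\infty,v]-ny_1v$ attains its maximum over $v\ge p_0$ at a point of $(p_1,x)$. Every least concave majorant started in $[p_0,p_1]$ touches the empirical distribution function at that point. All these majorants agree to its right. Together with (4.13), this proves (b).

(c) Consider subintervals of $(x-H,x)$ of length $H/10$. By Lemma 4 and (4.11), the averages of $\hat g/n$ and $f$ over them differ by at most $C\beta H/\sqrt\kappa$. If $\kappa$ is large enough, $\hat g$ must have a downward jump in $(x-H,p_1)$ and another in $(p_1,x)$.

The first jump shows that $\hat m_{MLE}<p_1$. If $\hat m_{MLE}\ge p_0$, the last step of (b) applies. If $\hat m_{MLE}<p_0\le m$, the second jump is a point where the majorant started at $\hat m_{MLE}$ touches the empirical distribution function. The smaller majorant started at $m$ also touches there, so the two have the same slope at $x$. ∎
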